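# Tracking Experts' Forecasts with a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the worst case bound of Sancetta (2005) for forecast combinations with a general share update. The proof is one inequality for the normalised weight of the expert being tracked, multiplied over time. It needs no auxiliary lemma and no distribution on sequences of experts, and it treats periods with and without a shift alike. The share update may depend on the data and need not be a Markov matrix. Applying the result twice gives the bound for the algorithm that learns the share update, and corrects a constant in its original statement.

**Keywords:** Expert, Forecast Combination, Share Update, Shifting, Worst Case Bound.

**JEL:** C53, C14.

## 1 Introduction

This paper is concerned with the proof of the main result of Sancetta (2005), his Theorem 12. A forecaster combines experts using weights that are multiplied by an exponential of the loss and then redistributed by a share update. The theorem compares the forecaster's loss with that of any sequence of experts, for any data. His Theorem 9 treats a constant sequence, and his Theorem 16 a forecaster who also learns the share update. We deal with all three.

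The idea is to follow one number, the normalised weight of the expert we currently wish to match. In each period this weight is multiplied by at least

$$
(\text{share passed to the next expert})\times\exp\{(\text{forecaster's loss})/c-\eta\,(\text{expert's loss})\},
$$

where $c$ and $\eta$ are constants. A normalised weight cannot exceed one, and this gives the theorem.

Earlier proofs of such bounds are of three kinds. The first, due to Herbster and Warmuth (1998), carries two estimates through time: an upper bound on the total unnormalised weight and a lower bound on the weight of the tracked expert. Sancetta (2005) proceeds in this way, with three lemmata and a telescoping product over segments. Segments can be avoided by proving the lower bound inductively along the sequence (e.g. Li et al., 2026), but the total weight must still be bounded separately. Here only one quantity is carried through time. From this approach we borrow the step of retaining a single term of the share update.

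The second kind regards each sequence of experts as a new expert under a Markov prior (Vovk, 1999, Koolen and de Rooij, 2013, Mourtada and Maillard, 2017; see Hu, 2026, for data dependent updates). Its last step, dropping all sequences but one, is immediate. Before that step one needs the loss bound for the enlarged mixture, and a proof that its marginals are the weights of the algorithm. Neither is needed here, nor do the share updates have to define a prior.

The third kind is the closest to ours. Bousquet and Warmuth (2002), Cesa-Bianchi et al. (2012) and Adamskiy et al. (2016) analyse normalised weights one period at a time (see also Hazan, 2019, Section 10.3), and we take this device from them. Their bounds concern particular updates, such as Fixed Share and mixtures of past weights. Shifts are accounted for in a further step, by bounding the change in a relative entropy type term or by adding up bounds over segments. Our observation is that this step is unnecessary when the one period inequality is written for an arbitrary pair of experts. In that form, the inequality requires exactly Sancetta's two conditions. The contribution is therefore a shorter proof of the general theorem from classical ingredients. For Fixed Share alone, the saving over this third group is small.

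The paper is organised as follows. Section 2 describes the forecasting problem. Section 3 states the algorithms and the bounds. Section 4 contains final remarks. The proofs, which use no outside result, are in the Appendix.

### 1.1 Notation

We write $\#A$ for the number of elements of a finite set $A$. Losses take values in $(-\infty,\infty]$, with $\exp\{-\infty\}=0$ and $\ln 0=-\infty$. Statements in Sancetta (2005) carry the prefix S, so that Theorem S12 is his Theorem 12.

## 2 Background

Let $\mathcal{E}$ be a finite set of experts. In period $t=1,\dots,T$, expert $e$ proposes a density or mass function $p_{e,t}$. The forecaster holds a probability vector $(w_{e,t})_{e\in\mathcal{E}}$ and uses it to form a forecast $p_{W,t}$. An arbitrary outcome $x_t$ is then revealed, and the losses are

$$
\ell_{e,t}:=-\ln p_{e,t}(x_t),\qquad \mathcal{R}_t(p_W):=-\ln p_{W,t}(x_t).
$$

We put $\mathcal{R}_{1,\dots,T}(p_W):=\sum_{t=1}^T\mathcal{R}_t(p_W)$. The forecast is restricted only by Condition S1, which goes back to Vovk (1990).

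**Condition 1** *There are constants $c,\eta\in(0,\infty)$ such that, in every period,*

$$
\mathcal{R}_t(p_W)\le -c\ln\sum_{e\in\mathcal{E}}w_{e,t}\exp\{-\eta\ell_{e,t}\}.
$$

**Example 2** *The mixture $p_{W,t}=\sum_e w_{e,t}p_{e,t}$ gives equality in Condition 1 with $c=\eta=1$.*

Only the numerical values of the losses are used below. Hence the results also apply to point forecasts under any loss for which Condition 1 holds.

## 3 The Algorithm

A share update is a function $\mathsf{u}_{t+1}:\mathcal{E}\times\mathcal{E}\to[0,\infty)$, where $\mathsf{u}_{t+1}(e,e')$ is the share passed from $e'$ to $e$. The identity update equals one if $e=e'$ and zero otherwise.

Algorithm $W$ starts from a probability vector $v_{e,1}=w_{e,1}$, uniform unless stated otherwise. After period $t$ it computes

$$
v'_{e,t}=v_{e,t}\exp\{-\eta\ell_{e,t}\},\qquad
v_{e,t+1}=\sum_{e'\in\mathcal{E}}\mathsf{u}_{t+1}(e,e')\,v'_{e',t},\qquad
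w_{e,t+1}=\frac{v_{e,t+1}}{\sum_{e'\in\mathcal{E}}v_{e',t+1}}.
$$

For the forecasts to exist, the total weight must be positive in periods $1,\dots,T$. The last update $\mathsf{u}_{T+1}$ affects none of these forecasts.

### 3.1 Bounds for the Algorithm

The following is Condition S7.

**Condition 3** *At every share update, $\sum_{e\in\mathcal{E}}v_{e,t+1}\le\sum_{e\in\mathcal{E}}v'_{e,t}$.*

**Remark 4** *Condition 3 concerns only the weights that actually occur. The update may depend on the data and on the weights, and its entries may exceed one.*

**Theorem 5** *Under Conditions 1 and 3, for any initial probability vector and any experts $i_1,\dots,i_{T+1}$,*

$$
\mathcal{R}_{1,\dots,T}(p_W)\le c\eta\sum_{t=1}^T\ell_{i_t,t}-c\sum_{t=1}^{T}\ln\mathsf{u}_{t+1}(i_{t+1},i_t)-c\ln w_{i_1,1}.
$$

For a constant sequence, this is Theorem S9. Theorem S12 is obtained by grouping the terms into segments.

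**Notation 6** *Fix $K\ge0$, times $1=t_0<t_1<\dots<t_{K+1}=T+1$ and experts $e_0,\dots,e_K$. The loss and the penalty of this partition are*

$$
L:=\sum_{k=0}^K\sum_{t=t_k}^{t_{k+1}-1}\ell_{e_k,t},
$$

$$
\Pi:=\ln(\#\mathcal{E})-\sum_{k=1}^K\ln\mathsf{u}_{t_k}(e_k,e_{k-1})-\sum_{k=0}^K\sum_{t=t_k}^{t_{k+1}-2}\ln\mathsf{u}_{t+1}(e_k,e_k).
$$

**Corollary 7 (Theorem S12)** *Under Conditions 1 and 3, for every partition,*

$$
\mathcal{R}_{1,\dots,T}(p_W)\le c\eta L+c\,\Pi .
$$

**Remark 8** *The signs of $c$ and $\mathsf{u}$ are left implicit in Sancetta (2005), whose proof uses both. Neither can be allowed to be negative. Take two experts and let all losses be zero, so that the bound reads $0\le c\,\Pi$. With $K=0$, this fails for $c<0$ and the identity update. It also fails for $c>0$ and $T=3$ if the update equals $2$ on the diagonal and $-1$ off it, although the weights then remain uniform.*

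### 3.2 Learning the Share Update

Let $\mathsf{u}_{t+1}(\cdot,\cdot\,|\,l)$, $l\in\mathcal{L}$, be a finite family of share updates. Algorithm $WL$ runs a copy $W(l)$ of algorithm $W$ for each $l$. It combines their forecasts into $p_{WL,t}$ using the weights

$$
\omega_{l,t}=\frac{\exp\{-\kappa\mathcal{R}_{1,\dots,t-1}(p_{W(l)})\}}{\sum_{l'\in\mathcal{L}}\exp\{-\kappa\mathcal{R}_{1,\dots,t-1}(p_{W(l')})\}},
$$

where $\kappa>0$ and empty sums are zero. Monteleoni and Jaakkola (2003) use such a construction to learn a switching rate. The following is Condition S14.

**Condition 9** *There is a constant $b\in(0,\infty)$ such that, in every period,*

$$
\mathcal{R}_t(p_{WL})\le-b\ln\sum_{l\in\mathcal{L}}\omega_{l,t}\exp\{-\kappa\mathcal{R}_t(p_{W(l)})\}.
$$

**Theorem 10 (Theorem S16, corrected)** *Suppose that each $W(l)$ satisfies Conditions 1 and 3, and that Condition 9 holds. Let $\Pi_l$ be the penalty computed from update $l$. Then, for every $l$ and every partition,*

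$$
\mathcal{R}_{1,\dots,T}(p_{WL})\le b\kappa c\eta L+b\kappa c\,\Pi_l+b\ln(\#\mathcal{L}).
$$

**Remark 11** *Theorem S16 is printed with $bc\,\Pi_l$ in place of $b\kappa c\,\Pi_l$, although its proof yields the latter. The printed bound follows from Theorem 10 whenever $(1-\kappa)\Pi_l\ge0$. This covers $\kappa=1$, as for mixtures, and all $\kappa\le1$ if the entries of the update are at most one. The next example shows that the printed bound can fail for every $\kappa\neq1$, while Theorem 10 is attained.*

**Example 12** *Take binary outcomes, $T=2$, $\mathcal{E}=\{1,2\}$ and mixture forecasts, so that $c=\eta=1$. Let $\#\mathcal{L}=1$ and $p_{WL}=p_W$. Then Condition 9 holds for any $\kappa>0$ with $b=1/\kappa$.*

*Suppose the experts give probabilities $a\in(0,1]$ and $1-a$ to $x_1$, and both give probability one to $x_2$. Let $\mathsf{u}_2(1,1)=1/a$, the other entries being zero. The update maps $(a/2,(1-a)/2)$ to $(1/2,0)$, so Condition 3 holds. The forecaster's total loss is $\ln2$.*

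*For $K=0$ and $e_0=1$ we have $L=-\ln a$ and $\Pi_l=\ln(2a)$, so Theorem 10 holds with equality. The printed bound equals $\ln2+(1/\kappa-1)\ln(2a)$. This is below $\ln 2$ if $\kappa>1$ and $a=1$, or if $\kappa<1$ and $a=1/4$.*

## 4 Final Remarks

The proof of Theorem 5 uses each of its three hypotheses once per period: nonnegativity of the update, Condition 3 and Condition 1. It never asks whether $i_{t+1}=i_t$, which is why shifting experts require no more work than a fixed one.

Since inequality (1) below involves a single period, it can be multiplied over any window $s,\dots,T$. Theorem 5 then holds on that window, with $w_{i_s,s}$ in place of $w_{i_1,1}$. For Fixed Share, such bounds are studied by Cesa-Bianchi et al. (2012) and Adamskiy et al. (2016).

## A Proofs

### A.1 Theorem 5

**Proof of Theorem 5.** We may assume that the right-hand side is finite. Then $w_{i_1,1}$ and the shares along the sequence are positive, and the losses along it are finite. So every $v_{i_t,t}$ and every denominator below is positive. For $t=1,\dots,T$,

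$$
\begin{aligned}
w_{i_{t+1},t+1}
&\ge\frac{\mathsf{u}_{t+1}(i_{t+1},i_t)\,v'_{i_t,t}}{\sum_e v'_{e,t}}
=\frac{\mathsf{u}_{t+1}(i_{t+1},i_t)\,w_{i_t,t}\exp\{-\eta\ell_{i_t,t}\}}{\sum_e w_{e,t}\exp\{-\eta\ell_{e,t}\}}\\[4pt]
&\ge w_{i_t,t}\;\mathsf{u}_{t+1}(i_{t+1},i_t)\exp\{\mathcal{R}_t(p_W)/c-\eta\ell_{i_t,t}\}.
\end{aligned}\tag{1}
$$

The first step keeps one term in the numerator of $w_{i_{t+1},t+1}$ and applies Condition 3 to its denominator. The second divides numerator and denominator by $\sum_e v_{e,t}$. The third is Condition 1. Multiplying over $t$,

$$
1\ge w_{i_{T+1},T+1}\ge w_{i_1,1}\prod_{t=1}^T\mathsf{u}_{t+1}(i_{t+1},i_t)\exp\{\mathcal{R}_t(p_W)/c-\eta\ell_{i_t,t}\}.
$$

Take logarithms and multiply by $c$. ■

### A.2 Corollary 7 and Theorem 10

**Proof of Corollary 7.** Neither side depends on $\mathsf{u}_{T+1}$, so take it to be the identity, which satisfies Condition 3. In Theorem 5 set $w_{i_1,1}=1/\#\mathcal{E}$, $i_t=e_k$ for $t_k\le t<t_{k+1}$, and $i_{T+1}=e_K$. The right-hand side is then $c\eta L+c\,\Pi$. ■

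**Proof of Theorem 10.** The weights $\omega_{l,t}$ are those of algorithm $W$ with experts $W(l)$, learning rate $\kappa$ and the identity update. For this algorithm, Condition 9 is Condition 1 with constants $b,\kappa$. Corollary 7 with $K=0$ therefore gives

$$
\mathcal{R}_{1,\dots,T}(p_{WL})\le b\kappa\,\mathcal{R}_{1,\dots,T}(p_{W(l)})+b\ln(\#\mathcal{L}).
$$

Now apply Corollary 7 to $W(l)$. ■

## References

[1] Adamskiy, D., W.M. Koolen, A. Chernov and V. Vovk (2016) A Closer Look at Adaptive Regret. Journal of Machine Learning Research 17(23), 1-21.

[2] Bousquet, O. and M.K. Warmuth (2002) Tracking a Small Set of Experts by Mixing Past Posteriors. Journal of Machine Learning Research 3, 363-396.

[3] Cesa-Bianchi, N., P. Gaillard, G. Lugosi and G. Stoltz (2012) Mirror Descent Meets Fixed Share (and Feels No Regret). Advances in Neural Information Processing Systems 25. arXiv:1202.3323.

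[4] Hazan, E. (2019) Introduction to Online Convex Optimization. arXiv:1909.05207.

[5] Herbster, M. and M.K. Warmuth (1998) Tracking the Best Expert. Machine Learning 32, 151-178.

[6] Hu, H. (2026) Policy-Controlled Generalized Share: A General Framework with a Transformer Instantiation for Strictly Online Switching-Oracle Tracking. Preprint, arXiv:2603.28198.

[7] Koolen, W.M. and S. de Rooij (2013) Universal Codes from Switching Strategies. IEEE Transactions on Information Theory 59. arXiv:1311.6536.

[8] Li, Z., S. Xu, M. Xu, P. Ying and X. Xu (2026) Counterfactual Regret for Reflective Agents with Lean-Verified Guarantees. Preprint, arXiv:2610.14790.

[9] Monteleoni, C. and T. Jaakkola (2003) Online Learning of Non-stationary Sequences. Advances in Neural Information Processing Systems 16.

[10] Mourtada, J. and O.-A. Maillard (2017) Efficient Tracking of a Growing Number of Experts. Algorithmic Learning Theory, Proceedings of Machine Learning Research 76. arXiv:1708.09811.

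[11] Sancetta, A. (2005) Forecasting Distributions with Experts Advice. Cambridge Working Papers in Economics 0517.

[12] Vovk, V. (1990) Aggregating Strategies. Proceedings of the Third Annual Workshop on Computational Learning Theory, 371-383.

[13] Vovk, V. (1999) Derandomizing Stochastic Prediction Strategies. Machine Learning 35, 247-282.
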